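\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathbf{B}}
\def\M{\mathbf{M}}
\def\Q{\mathbf{Q}}
\def\X{\mathbf{E}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\om{\mathbf{\Omega}}

\title[Dimension-free error bounds for unions]{Dimension-free error bounds for the Lebesgue and Gaussian measure of unions of basic semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Let $\mu$ be a Gaussian measure on $\R^n$ or the normalized Lebesgue measure on a box, and let $\om$ be a finite union of basic semi-algebraic sets. Lasserre and Emin introduced a hierarchy of semidefinite programs whose values decrease to $\mu(\om)$. We prove that its error at step $d$ is at most $Ck\log(2k)/\sqrt d$, where $k$ is the sum of the degrees of the distinct polynomials that describe $\om$ and $C$ is an absolute constant. The bound depends neither on the dimension, nor on the coefficients, nor on the number of sets in the union. It requires no compactness, Archimedean or smoothness assumption. For both measures it is optimal among dimension-free bounds up to the factor $\log(2k)$, with or without Stokes constraints. In the Gaussian case, without Stokes constraints, $d^{-1/2}$ is the exact order of the error for every $\om$ with $0<\mu(\om)<1$.\\
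{\bf Keywords:} Lebesgue and Gaussian measure; semi-algebraic sets; moment-SOS hierarchy; convergence rates\\
{\bf MSC:} 44A60 28A75 41A25 90C22

\section{Introduction}

Computing the measure of a set given by polynomial inequalities is hard, already for polytopes \cite{dyer}. Henrion, Lasserre and Savorgnan \cite{sirev} obtained certified bounds on the volume of a compact basic semi-algebraic set from a hierarchy of semidefinite programs, and Lasserre \cite{gaussian} treated Gaussian measures of unbounded sets. Lasserre and Emin \cite{LE} extended both schemes to finite unions $\om=\bigcup_i\om_i$. Their main result \cite[Theorems 3.2 and 3.4, \S3.4]{LE} says that the optimal values decrease to $\mu(\om)$ and that the optimal solutions recover the moments of $\mu$ on $\om$. It does not say which step $d$ achieves a given accuracy.

Rates have since been obtained for the volume of one compact basic set. Korda and Henrion \cite{korda} proved the rate $O(1/\log\log d)$. Schlosser, Tacchi and Lazarev \cite{schlosser} proved $O(d^{-1/(6n\ell)})$, where $\ell$ is a {\L}ojasiewicz exponent, and they improved this exponent by a constant factor for the Stokes constraints of \cite{tacchi}. For the sublevel set of a single positive quasi-homogeneous polynomial, Henrion and Lasserre \cite{HL} obtained $O(1/d)$ and even geometric rates from identities special to that class. All these bounds depend on the dimension and on the set. For the Gaussian measure of unbounded sets we know of no rate; the one in \cite{GKK} concerns a different hierarchy, for minimizing a polynomial.

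\subsection*{Contribution}
We leave the hierarchy of \cite{LE} unchanged and bound its error uniformly. Let $\rho_d$ be its value at step $d$, and let $k$ be the sum of the degrees of the distinct defining polynomials.

$\bullet$ For the Gaussian measure and for the normalized Lebesgue measure on a box,
\[0\,\leq\,\rho_d-\mu(\om)\,\leq\,C\,k\log(2k)/\sqrt d,\]
with $C$ absolute (Theorem \ref{main}). So for fixed $k$ and fixed additive accuracy, one and the same step suffices in all dimensions, and the semidefinite program has size polynomial in $n$. We also bound the error on all moments of degree at most $d$. For the box, the factor $d^{-1/2}$ may be replaced with $(\sqrt n+\min(n,k))/d$.

$\bullet$ No dimension-free bound can be better than a constant times $\min(1,k/\sqrt d)$, for either measure and even with Stokes constraints (Theorem \ref{worst}). For the Gaussian measure, the error of the hierarchy without Stokes constraints has exact order $d^{-1/2}$ for every nontrivial $\om$ (Theorem \ref{every}).

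\begin{rem}
The closest dimension-free results come from pseudorandomness. Kane \cite{kane-indep} showed that $M$-wise independent Gaussians give $\{g\geq0\}$ the correct probability up to $\varepsilon$, for some $M$ depending only on $\varepsilon$ and $k=\deg g$. The recent preprint \cite{fooling} reaches the nearly optimal value $M=\widetilde O(k^2/\varepsilon^2)$. These theorems concern genuine probability measures. Any measure $\mu'$ with the same moments as $\mu$ up to degree $2d$ satisfies $\mu'(\om)\leq\rho_d$, so our bound implies statements of this kind. They do not in turn bound $\rho_d$, because a feasible point of the semidefinite program need not come from measures. The usual way across this gap is an effective Positivstellensatz, but even the recent optimal ones \cite{optimal} have, for general compact sets, constants that depend on the constraints. We use no Positivstellensatz.
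\end{rem}

The proof attaches to each feasible point an operator $0\preceq A\preceq I$ on $L^2(\mu)$. The main step shows that the moment constraints alone make $A$ nearly local, in the sense that it is bounded for a large family of polynomial weights (Proposition \ref{weights}). Consequently $A$ hardly couples different sign cells of the defining polynomials, and the localizing constraints make it small on the cells outside $\om$. Several tools are borrowed. Functions of a Laplacian are handled through the wave equation as in \cite{CGT}. The cutoff function and the weights built from all derivatives of a polynomial follow classical constructions in \cite{hormander}. The random loops, and the comparison of a polynomial with its derivatives, go back to Kane \cite{kane-surface,kane-GL}.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
After an affine change of variables and a normalization, we are in one of two cases:
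\begin{itemize}
\item[(G)] $\mu$ is the standard Gaussian probability measure on $\R^n$;
\item[(L)] $\mu$ is the uniform probability measure on $\B=[-1,1]^n$.
\end{itemize}
The letters $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The space of polynomials of degree at most $d$ is $\R[\x]_d$.

A sequence $\y=(y_\alpha)_{|\alpha|\leq2d}$ defines a functional on $\R[\x]_{2d}$ by $L_\y(\x^\alpha)=y_\alpha$; for a multi-index, $|\alpha|=\sum_i\alpha_i$. The moment matrix $\M_d(\y)$ and the localizing matrix $\M_l(g\,\y)$ are the matrices of the quadratic forms $q\mapsto L_\y(q^2)$ on $\R[\x]_d$ and $q\mapsto L_\y(gq^2)$ on $\R[\x]_l$.

\begin{defn}
A linear functional $L$ on $\R[\x]_{2d}$ is {\it dominated} if $0\leq L(q^2)\leq\int q^2d\mu$ for all $q\in\R[\x]_d$. Its {\it density} is the polynomial $h\in\R[\x]_{2d}$ such that $L(f)=\int fh\,d\mu$ for all $f\in\R[\x]_{2d}$.
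\end{defn}
The density need not be nonnegative. By the Cauchy--Schwarz inequality, a dominated $L$ satisfies
\begin{equation}\label{CS}
|L(q\,\overline{q'})|\leq\|q\|\,\|q'\|\quad\mbox{for all complex polynomials $q,q'$ of degree at most $d$.}
\end{equation}

\subsection{A common setting for the two measures}
In case (G) let $\X=\R^n$, $\nu=\mu$ and $X_a=\partial/\partial x_a$, $a=1,\ldots,n$.

In case (L) let $\X=(\mathbb S^2)^n$ with its uniform probability measure $\nu$, and let $X_a$, $a=1,\ldots,3n$, be the infinitesimal rotations of the spheres about the coordinate axes. Write a point of the $i$th sphere as $(\zeta_i,x_i)\in\mathbb C\times\R$, with $|\zeta_i|^2=1-x_i^2$. By Archimedes' theorem $\x$ has law $\mu$. Thus $L^2(\mu)$ is the subspace of $L^2(\nu)$ invariant under the rotations $\zeta_i\mapsto e^{\mathrm i\theta_i}\zeta_i$.

Let $\cP_l$ be the space of restrictions to $\X$ of polynomials of degree at most $l$. Its elements that depend only on $\x$ form $\R[\x]_l$. A {\it polynomial map} is a polynomial with coefficients in a real Hilbert space. It takes its values in a finite-dimensional subspace, and operators act on it componentwise.

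Put $\nabla f=(X_af)_a$ and $N=\nabla^*\nabla$. In case (G), $N$ has eigenvalue $|\alpha|$ on the Hermite polynomial of index $\alpha$. In case (L), $N=\sum_iN_i$ is the sum of the nonnegative spherical Laplacians, with eigenvalue $\sum_i\alpha_i(\alpha_i+1)$ on products of spherical harmonics of degrees $\alpha_i$; it preserves functions of $\x$. Let $V_r$ be the sum of the eigenspaces with eigenvalue at most $r^2$, and $\Pi_r$ the orthogonal projection onto $V_r$. The operators $X_a$ and $N$ preserve $\cP_l$ and $V_r$. Multiplication by a coordinate changes one $\alpha_i$ by one. Hence
\begin{equation}\label{filtration}
V_r\cdot\cP_l\subset V_{r+2l},\qquad V_r\subset\cP_{r^2},\qquad\mbox{and in case (L)}\quad V_r\subset\cP_{r\sqrt n}.
\end{equation}
In particular $\|\nabla G\|\leq2l\|G\|$ and $\|NG\|\leq4l^2\|G\|$ if $G$ has degree at most $l$.

\subsection{Inequalities for polynomial maps}
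We use two published results. The first is \cite[Theorem 8]{CW}, which applies because $\mu$ is log-concave: if $g\in\R[\x]_l$ and $\|g\|=1$, then
\begin{equation}\label{CW}
\mu(|g|\leq t)\,\leq\,C\,l\,t^{1/l},\qquad t>0.
\end{equation}
The second is hypercontractivity \cite[\S3]{MOO}. Let $S$ be a polynomial of degree at most two in independent random vectors which have, up to orthogonal changes of coordinates, a common law with finite moments. Then
\begin{equation}\label{hyper}
\E|S|^4\,\leq\,C\,(\E|S|^2)^2,
\end{equation}
with a constant depending only on that law. By Minkowski's inequality the same holds for vector-valued $S$.

Next we define a random loop $(\xi_\theta)$ in $\X$. Let $\xi,\xi'$ be independent with law $\nu$. In case (G) put $\omega=\xi'$ and $\xi_\theta=\xi\cos\theta+\omega\sin\theta$. In case (L) obtain $\xi_\theta$ by rotating each component $\xi_i\in\mathbb S^2$ through the angle $\theta$ about the axis $\omega_i=(\xi_i+\xi_i')/|\xi_i+\xi_i'|$.

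The process $(\xi_\theta)$ is stationary; in case (L) this is because, given $\omega_i$, the law of $\xi_i$ is invariant under rotations about $\omega_i$. Moreover $\xi_{\theta_0}=\xi'$, with $\theta_0=\pi/2$ in case (G) and $\theta_0=\pi$ in case (L). If $G$ has degree at most $l$, then $F(\theta)=G(\xi_\theta)$ is a trigonometric polynomial of degree at most $l$, and
\begin{equation}\label{loop}
\E\big[\,|F'(0)|^2\,\big|\,\xi\big]=c_0|\nabla G(\xi)|^2,\qquad \E\big[F''(0)\,\big|\,\xi\big]=-c_0\,NG(\xi),
\end{equation}
with $c_0=1$ in case (G) and $c_0=1/4$ in case (L). Indeed, given $\xi$, the velocity at $\theta=0$ is centered, with covariance $c_0$ times the identity of the tangent space. This gives the first identity. For scalar polynomials $G,H$, stationarity then gives $\E[H(\xi)F''(0)]=-c_0\langle\nabla H,\nabla G\rangle$, which is the second.

\begin{lemma}\label{product}
If the polynomial maps $G,H$ have degrees at most $l$ and $d$, with $1\leq l\leq d$, then $\|G\otimes H\|\leq(10d)^{2l}\|G\|\,\|H\|$.
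\end{lemma}

\begin{proof}
Summing over components, we may take $G,H$ scalar. Let $\|\cdot\|_\circ$ be the normalized $L^2$ norm on the circle $z=e^{\mathrm i\theta}$. If $P$ is an algebraic polynomial of degree less than $5d$ and $\max(|a|,|a'|)=1$, then
\[\|P\|_\circ\leq\|((az)^{5d}-a'^{\,5d})P\|_\circ\leq5d\,\|(az-a')P\|_\circ,\]
because $z^{5d}P$ and $P$ are orthogonal. A trigonometric polynomial $f_1$ of degree at most $l$ is $a_0z^{-l}$ times at most $2l$ such factors $az-a'$, and $\sup|f_1|\leq2^{2l}|a_0|$. If $f_2$ has degree at most $d$, removing these factors one at a time from $z^{l+d}f_1f_2$ gives
\[\sup|f_1|\cdot\|f_2\|_\circ\leq(10d)^{2l}\|f_1f_2\|_\circ.\]
Take $f_1(\theta)=G(\xi_{\theta+\theta_0})$ and $f_2(\theta)=H(\xi_\theta)$, square, and take expectations. The left side becomes at least $\|GH\|^2$, and $\E\|f_1f_2\|_\circ^2=\|G\|^2\|H\|^2$.
\end{proof}

\begin{lemma}\label{weak}
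For every polynomial map $G$ of degree at most $l$ and every $\lambda>0$,
\[\nu\big(|\nabla G|>\lambda|G|\ \mbox{ or }\ |NG|>\lambda^2|G|\big)\,\leq\,Cl/\lambda.\]
\end{lemma}

\begin{proof}
We start with Kolmogorov's weak-type argument on the circle. Let $f=z^{-l}P(z)\not\equiv0$ be a real trigonometric polynomial of degree at most $l$, and let $z_j$ be the roots of $P$. On the circle, $f'/(\mathrm if)=-l+\sum_jz/(z-z_j)$. So $|f'/f|\leq l+|H_1|+|H_2|$, where
\[H_1(z)=\sum_{|z_j|\geq1}\frac1{1-z/z_j},\qquad H_2(z)=\sum_{|z_j|<1}\frac1{1-\overline{z_j}z}.\]
Both have nonnegative real part in the disc, and $H_1(0)+H_2(0)\leq2l$. For $t>0$ the bounded harmonic function $\mathrm{Re}\,(H_i/(H_i+t))$ is nonnegative, and is at least $1/2$ where $|H_i|\geq t$. By the mean value property, $\{|H_i|\geq t\}$ has normalized length at most $2H_i(0)/t$. With $t=\lambda/3$ we find that $\{|f'|>\lambda|f|\}$ has normalized length at most $12l/\lambda$; for $\lambda<3l$ this is trivial.

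Now let $F$ be a vector-valued trigonometric polynomial and $Z$ a standard Gaussian vector. At a fixed $\theta$, with probability at least $1/2$, we have both $|Z\cdot F'|\geq|F'|/2$ and $|Z\cdot F|\leq2|F|$. By the scalar case and Fubini's theorem, $\{|F'|>\lambda|F|\}$ has normalized length at most $96l/\lambda$.

Apply this to $F(\theta)=G(\xi_\theta)$ and to $F'$. By stationarity, $S=(F'(0)/\lambda,F''(0)/\lambda^2)$ satisfies $|S|\leq2|G(\xi)|$ except with probability $Cl/\lambda$. On the other hand, if $|\nabla G|>16\lambda|G|$ or $|NG|>(16\lambda)^2|G|$ at $\xi$, then $\E[|S|^2\,|\,\xi]>16|G(\xi)|^2$ by (\ref{loop}). Given $\xi$, the vector $S$ is a polynomial of degree at most two in the independent variables $\omega_i$. So for such $\xi$, (\ref{hyper}) and the Paley--Zygmund inequality show that $|S|>2|G(\xi)|$ with conditional probability at least $c$. These $\xi$ therefore have measure at most $Cl/\lambda$. Replace $\lambda$ with $\lambda/16$.
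\end{proof}

\section{Main result}

\subsection*{The context}
Let $\om=\bigcup_{i=1}^p\om_i$, where $\om_i=\{\x:g_{ij}(\x)\geq0,\ j=1,\ldots,m_i\}$ and the $g_{ij}$ are nonconstant polynomials. Let $\z$ be the moment sequence of $\mu$ and $r_{ij}=\lceil\deg(g_{ij})/2\rceil$. For $d\geq d_0:=\max r_{ij}$, the relaxation of \cite{LE} for $\mu(\om)$ is
\[\Q_d:\quad\begin{array}{rl}
\rho_d=\displaystyle\max_{\y^1,\ldots,\y^p}&\sum_{i=1}^py^i_0\\
\mbox{s.t.}&\M_d(\z-\sum_i\y^i)\succeq0;\quad\M_d(\y^i)\succeq0,\quad i=1,\ldots,p,\\
&\M_{d-r_{ij}}(g_{ij}\,\y^i)\succeq0,\quad j=1,\ldots,m_i;\ i=1,\ldots,p.
\end{array}\]
Its feasible set is compact, and splitting the restriction of $\mu$ to $\om$ among the $\om_i$ shows that $\rho_d\geq\mu(\om)$.

Let $\hat g=\prod_{i,j}g_{ij}$. The program $\Q_d^{\rm Stokes}$ of \cite{LE} also requires each $L_{\y^i}$ to vanish on the polynomials of degree at most $2d$ of the form $\partial_a(\x^\alpha\hat g)-x_a\x^\alpha\hat g$ in case (G), and $\partial_a(\x^\alpha\hat g)$ in case (L), where one then assumes $\om\subset\B$. Its value satisfies $\mu(\om)\leq\rho^{\rm Stokes}_d\leq\rho_d$.

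Let $g_1,\ldots,g_m$ be the {\it distinct} polynomials among the $g_{ij}$ that take a negative value on the support of $\mu$. In particular, inequalities that only describe the box are not counted. Let $k\geq1$ be an integer with $\sum_l\deg g_l\leq k$, and put
\[\Delta_d=k\log(2k)\cdot\begin{cases}d^{-1/2}&\mbox{in case (G),}\\[2pt]
\min\big\{d^{-1/2},\ (\sqrt n+\min(n,k))/d\big\}&\mbox{in case (L).}\end{cases}\]

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, in both cases, for every $n$, every $\om$ as above and every $d\geq d_0$:

\noindent
(i) $0\leq\rho_d-\mu(\om)\leq C\Delta_d$. The same holds for $\rho_d^{\rm Stokes}$.

\noindent
(ii) Every feasible solution of $\Q_d$ with value at least $\mu(\om)$, in particular every optimal solution of $\Q_d$ or $\Q_d^{\rm Stokes}$, satisfies
\[\Big|\sum_{i=1}^pL_{\y^i}(f)-\int_\om f\,d\mu\Big|\,\leq\,C\sqrt{\Delta_d}\;\|f\|_{L^2(\mu)},\qquad\forall f\in\R[\x]_d.\]
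\end{theorem}

\begin{rem}
Up to a null set, the complement of $\om$ is a union of sets $\{\x:\sigma_lg_l(\x)\geq0,\ l=1,\ldots,m\}$ with $\sigma\in\{\pm1\}^m$. For this union the distinct polynomials have total degree at most $2k$. So the lower bounds on $\mu(\om)$ obtained from the complement also have error at most $C\Delta_d$. An enclosure of width $\varepsilon$ is thus reached at every step $d\geq d_0$ with $d\geq Ck^2\log^2(2k)/\varepsilon^2$, and all matrices at step $d$ have order at most $(n+1)^d$.
\end{rem}

The rest of this section proves Theorem \ref{main}.

\subsection{A smoothing operator}
Put $R=\sqrt d/3$ in case (G). In case (L) put $R=\max\{\sqrt d/3,\,d/(6n')\}$, where $n'=\sqrt n+\min(n,5k)$. By (\ref{filtration}),
\begin{equation}\label{degrees}
3R\leq d\leq9R^2,\qquad V_R\subset\cP_{d/6},\qquad V_{3R}\subset\cP_d.
\end{equation}

Let $J\geq3$ be an integer and define $a$ by $2a\sum_{l=1}^{2J+2}1/l=R$. Let $\tau$ be a real random variable with density proportional to $\prod_{l=1}^{2J+2}\mathrm{sinc}^2(at/l)$, where $\mathrm{sinc}\,t=\sin t/t$. Its characteristic function is a multiple of a convolution of triangle functions, so it takes values in $[0,1]$ and vanishes outside $[-R,R]$. The product is at least $c$ for $|at|\leq1$, and at most $j!/|at|^j$ for each $j\leq2J+2$. Use this last bound with $j$ for $|at|\leq1$ and with $j+2$ elsewhere. We get $\E|\tau|^j\leq C(j+2)!\,a^{-j}$ for $j\leq2J$. Hence, with an absolute constant $C_0\geq1$,
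\begin{equation}\label{tau}
\E|\tau|^j/j!\,\leq\,\epsilon^j\quad(1\leq j\leq2J),\qquad\epsilon:=C_0(\log J)/R.
\end{equation}
Define
\[T=\E\cos(\tau\sqrt N).\]
Then $0\preceq T\preceq I$, $T1=1$, the range of $T$ lies in $V_R$, and $T$ preserves $L^2(\mu)$.

We take $J=C_1k^2$, with an absolute integer $C_1$ fixed below, and put
\[\delta=1000\,\epsilon,\qquad\vartheta=20k\delta.\]
Then $1/d\leq\delta$ and $k\delta\leq C\Delta_d$. If $\vartheta>1/2$ then $\Delta_d\geq c$, and the theorem follows from (\ref{CS}). So {\it we assume from now on that $\vartheta\leq1/2$.} In particular $R\geq15k$. Moreover
\[10d\leq90R^2=90\,(20000\,C_0k\log J)^2\vartheta^{-2}\leq\vartheta^{-C\log(2k\log J)},\]
where $C$ does not depend on $C_1$. Choose $C_1$ so large that $J\geq33k\cdot C\log(2k\log J)$ for all $k\geq1$. Then
\begin{equation}\label{J}
\vartheta^J\leq(10d)^{-33k}.
\end{equation}

For a polynomial map $G$ define the polynomial map $\cD G=(\nabla G,\delta NG)$. If $G$ has degree at most $5k$, then so has $\cD G$, and
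\begin{equation}\label{DG}
\delta\|\cD G\|\leq(10k\delta+100k^2\delta^2)\|G\|\leq\vartheta\|G\|.
\end{equation}
The next lemma estimates the commutator of $G$ and $T$. The projections on its right side are what will let us apply it to the density of a dominated functional.

\begin{lemma}\label{commutator}
For every polynomial map $G$ of degree at most $5k$ and every $f\in L^2(\nu)$,
\[\|G\,Tf-T(fG)\|\leq\sum_{j=1}^{J-1}(3\epsilon)^j\,\|\Pi_{2R}(f\,\cD^jG)\|+(10d)^{-23k}\,\|G\|\,\|\Pi_{3R}f\|.\]
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_{2R}$. All terms are defined, because $T$ and $\Pi$ have polynomial kernels. As $V_{2R}\cdot\cP_{5k}\subset V_{3R}$, no term changes when $f$ is replaced with $\Pi_{3R}f$. So let $f\in V_{3R}$ and $u(t)=\cos(t\sqrt N)f$. The product rule gives
\[(\partial_t^2+N)(uG)=2\nabla^*(u\,\nabla G)-u\,NG.\]
By Duhamel's formula, here in a finite-dimensional space,
\[u(t)G-\cos(t\sqrt N)(fG)=\int_0^t\frac{\sin((t-s)\sqrt N)}{\sqrt N}\Big[2\nabla^*(u(s)\nabla G)-u(s)NG\Big]ds.\]
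We have $\Pi\nabla^*=\Pi\nabla^*\Pi$, since the $X_a$ preserve $V_{2R}$. The operator $N^{-1/2}\sin(t\sqrt N)$ has norm at most $|t|$, and its product with $\nabla^*$ has norm at most $1$. For $t\geq0$ put
\[a_j(t)=\|\Pi(u(t)\cD^jG)\|,\qquad(\mathcal Ia)(t)=\int_0^t\Big(2+\frac{t-s}\delta\Big)a(s)\,ds.\]
It follows that $e(t):=\|\Pi(u(t)G-\cos(t\sqrt N)(fG))\|\leq(\mathcal Ia_1)(t)$. The same argument for $\cD^jG$ gives $a_j\leq a_j(0)+\mathcal Ia_{j+1}$. By iteration,
\[e\,\leq\,\sum_{j=1}^{J-1}a_j(0)\,\mathcal I^j1+(\sup a_J)\,\mathcal I^J1,\qquad(\mathcal I^j1)(t)=\sum_{l=0}^j\binom jl\frac{2^{j-l}}{\delta^l}\frac{t^{j+l}}{(j+l)!}.\]
By (\ref{tau}), $\E(\mathcal I^j1)(|\tau|)\leq(2\epsilon+\epsilon^2/\delta)^j\leq(3\epsilon)^j$ for $j\leq J$. The components of $G\,Tf-T(fG)$ lie in $V_{2R}$, so its norm is at most $\E\,e(|\tau|)$. Finally $u(t)\in\cP_d$ and $\|u(t)\|\leq\|f\|$. So Lemma \ref{product} and (\ref{DG}) give
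\[(3\epsilon)^J\sup a_J\leq\vartheta^J(10d)^{10k}\|G\|\,\|f\|,\]
and (\ref{J}) completes the proof.
\end{proof}

\subsection{Weighted bounds for dominated functionals}
For a dominated $L$ with density $h$, define the operator $A_Lv=T(h\,Tv)$ on $L^2(\mu)$. Then
\[\langle A_Lu,v\rangle=L(Tu\cdot Tv),\qquad0\preceq A_L\preceq I,\qquad\langle A_L1,1\rangle=L(1).\]

\begin{lemma}\label{lift}
Let $L$ be dominated with density $h$, let $q\in V_R$ depend only on $\x$, and let $G$ be a polynomial map of degree at most $5k$. Then
\[\|\Pi_{3R}(hq)\|\leq\|q\|,\qquad\|\Pi_{2R}(hq\,G)\|\leq e^2\,\|q\,G\|.\]
\end{lemma}

\begin{proof}
The function $q'=\Pi_{3R}(hq)$ lies in $\R[\x]_d$ and $\|q'\|^2=L(qq')$. So the first bound follows from (\ref{CS}). For the second we may take $G$ scalar. With $F=qG\in V_{2R}$, we must prove
\begin{equation}\label{liftgoal}
\Big|\int hF\,\overline{F'}\,d\nu\Big|\leq e^2\|F\|\,\|F'\|,\qquad\forall F'\in V_{2R}.
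\end{equation}
In case (G) this is again (\ref{CS}).

In case (L) expand $F=\sum_{\beta\in\mathbb Z^n}F_\beta$, and likewise $F'$, in Fourier series in the arguments of the $\zeta_i$. These decompositions are orthogonal and stay in the complexification of $V_{2R}$. As $h$ depends only on $\x$, it suffices to prove (\ref{liftgoal}) for each pair $F_\beta,F'_\beta$ with $F_\beta\neq0$. For such a pair $\sum_i|\beta_i|\leq5k$, so the set $I$ of indices with $\beta_i$ odd has at most $\min(n,5k)$ elements. Both $F_\beta$ and $F'_\beta$ are products of $\prod_{\beta_i>0}\zeta_i^{\beta_i}\prod_{\beta_i<0}\overline{\zeta_i}^{\,-\beta_i}$ with a polynomial in $\x$. Hence, with $\Theta=\prod_{i\in I}(1-x_i^2)$, there are complex polynomials $f,f'$ in $\x$, of degrees at most those of $F_\beta,F'_\beta$, such that
\[F_\beta\overline{F'_\beta}=\Theta f\overline{f'},\qquad|F_\beta|^2=\Theta|f|^2,\qquad|F'_\beta|^2=\Theta|f'|^2.\]

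Let $r=\lceil2R\rceil\leq3R$, and let $\pi_0$ be the Chebyshev polynomial of degree $r$ divided by $r$. Since $\cosh(rs)\geq r\sinh s$, the polynomial $1-t^2+\pi_0(t)^2$ is nonnegative on $\R$. It therefore equals $|\pi_1(t)|^2$ for a complex polynomial $\pi_1$ of degree at most $r$. Expanding $\Theta=\prod_{i\in I}(|\pi_1(x_i)|^2-\pi_0(x_i)^2)$ gives $\Theta=\sum_\sigma\pm|P_\sigma|^2$, where $\deg P_\sigma\leq r|I|$ and
\[\sum_\sigma|P_\sigma|^2\leq\widetilde\Theta:=\prod_{i\in I}(1-x_i^2+2r^{-2})\quad\mbox{on }\B.\]
The degrees of $P_\sigma f$ and $P_\sigma f'$ are at most $4R^2+15kR\leq d$ if $R=\sqrt d/3$, and at most $2R\sqrt n+3R\min(n,5k)\leq d$ otherwise. So (\ref{CS}) and the Cauchy--Schwarz inequality give
\[|L(\Theta f\overline{f'})|^2\leq\int\widetilde\Theta|f|^2d\mu\cdot\int\widetilde\Theta|f'|^2d\mu.\]
On polynomials on the $i$th sphere with angular frequency $\beta_i\neq0$, the angular part of the Dirichlet integral shows that $(1-x_i^2)^{-1}\preceq N_i$ as quadratic forms. Tensor products preserve inequalities between positive forms, so
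\[\int\widetilde\Theta|f|^2d\mu=\int\prod_{i\in I}\Big(1+\frac{2r^{-2}}{1-x_i^2}\Big)|F_\beta|^2d\nu\leq\langle e^{2N/r^2}F_\beta,F_\beta\rangle\leq e^2\|F_\beta\|^2.\]
The same holds for $f'$, and (\ref{liftgoal}) follows.
\end{proof}

Now fix $g\in\R[\x]$ with $1\leq\deg g\leq k$ and $\|g\|=1$. For $s\in\R$ define
\[\eta=d^{-2k},\qquad b=\eta^2+\sum_{j\geq1}\delta^{2j}|\cD^jg|^2,\qquad W_s=(g-s)^2+b,\qquad\kappa_s=b/W_s.\]
By (\ref{DG}) the series converges in $\cP_{2k}$, and $\int b\,d\nu\leq1$. In case (L), rotations commute with $N$ and mix the $X_a$ orthogonally, so $b$ depends only on $\x$. One may think of $\kappa_s$ as the indicator of a thin layer around $\{g=s\}$.

\begin{prop}\label{weights}
We have $\int\kappa_0\,d\mu\leq C\delta\deg g$. For every bounded measurable function $v$ of $\x$,
\begin{equation}\label{gT}
\|g\,Tv-T(gv)\|\leq2\,\|\sqrt b\,v\|.
\end{equation}
If moreover $L$ is dominated and $|s|\leq5d$, then
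\begin{equation}\label{local}
\int b\,W_s^{-5/2}\,(A_Lv)^2\,d\mu\,\leq\,C\int b\,W_s^{-5/2}\,v^2\,d\mu.
\end{equation}
\end{prop}

\begin{proof}
The sequence $H=(\delta^j\cD^jg)_{j\geq0}$ is a polynomial map of degree at most $\deg g$, and $\delta^2|\cD H|^2=b-\eta^2=|H|^2-g^2$. Thus, almost everywhere,
\[\kappa_0\leq\frac{\delta^2|\cD H|^2}{|H|^2}+\frac{\eta^2}{g^2+\eta^2}.\]
The first term is at most $1$. If it exceeds $2t^2$ with $0<t\leq1$, then $|\nabla H|>(t/\delta)|H|$ or $|NH|>(t/\delta)^2|H|$. By Lemma \ref{weak} this has probability at most $C\delta\deg g/t$. Integrating against $4t\,dt$ bounds the mean of the first term by $C\delta\deg g$. By (\ref{CW}), the mean of the second is at most $\mu(|g|\leq d^{-k})+d^{-2k}\leq C\deg g/d$. As $1/d\leq\delta$, the first claim follows.

Lemma \ref{commutator} with $G=g$ gives (\ref{gT}), since $|\cD^jg|\leq\delta^{-j}\sqrt b$ for $j\geq1$ and $\eta\leq\sqrt b$.

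For (\ref{local}), call a polynomial map $G$ {\it $\Lambda$-tame} if $|\cD^jG|\leq(\Lambda/\delta)^j|G|$ on $\X$ for all $j$. The maps
\[U=(\eta,\ \delta\cD g,\ \delta^2\cD^2g,\ldots),\qquad U_s=(g-s,\ U)\]
are $1$-tame, because $\delta\cD$ kills constants and shifts the other entries. They satisfy $|U|^2=b$ and $|U_s|^2=W_s$.

If $\Phi$ is a bilinear map of norm at most one, the product rules for $\nabla$ and $N$ give
\[\cD\Phi(G,G')=\Phi_1(\cD G,G')+\Phi_2(G,\cD G')+2\delta\,\Phi_3(\cD G,\cD G'),\]
with bilinear maps $\Phi_1,\Phi_2,\Phi_3$ of norm at most one. Here $\Phi_3$ comes from the term $-\sum_a\Phi(X_aG,X_aG')$. By iteration, the tensor product of a $\Lambda$-tame and a $\Lambda'$-tame map is $(\Lambda+\Lambda'+2\Lambda\Lambda')$-tame. So both $G=U^{\otimes2}$ and $G=U_s^{\otimes5}$ are $121$-tame, and hence $(3\epsilon)^j|\cD^jG|\leq2^{-j}|G|$. They have degree at most $5k$ and satisfy $|G|\geq\eta^5$. Since $\|U\|\leq\|U_s\|\leq10d$, Lemma \ref{product} gives $\|G\|\leq(10d)^{13k}$. For these two maps, Lemma \ref{commutator} therefore yields
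\[\|G\,Tf\|\leq\sum_{j=0}^{J-1}(3\epsilon)^j\|\Pi_{2R}(f\,\cD^jG)\|+\eta^5\|\Pi_{3R}f\|.\]
Let $v$ be any function of $\x$ with $\|vG\|<\infty$, and let $q=Tv$. With $f=v$ we get $\|qG\|\leq3\|vG\|$. With $f=hq$, and Lemma \ref{lift} applied to each $\cD^jG$, we get $\|(A_Lv)G\|\leq(2e^2+1)\|qG\|$.

Thus the operator $wA_Lw^{-1}$ has norm at most $C$ on $L^2(\mu)$ for $w=b$ and for $w=W_s^{5/2}$. Taking adjoints, the same holds for $w=W_s^{-5/2}$. The three lines theorem, applied to $w=b^{1-z}W_s^{-5z/2}$ with $0\leq\mathrm{Re}\,z\leq1$ and tested on bounded functions of compact support, gives the bound for $w=b^{1/2}W_s^{-5/4}$. This is (\ref{local}).
\end{proof}

\subsection{Consequences of the moment and localizing constraints}
We keep $g$ as above, and let $\mathcal G=\{W_0\leq d^2\}$. By Markov's inequality $\mu(\mathcal G^c)\leq2/d^2$. The first lemma says that $A_L$ hardly couples the two sides of a level set of $g$.

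\begin{lemma}\label{across}
Let $L$ be dominated and $|t|\leq d$. Let $u,v$ be bounded, with $u=0$ outside $\{g\leq t\}$ and $v=0$ outside $\{g\geq t\}\cap\mathcal G$. Then
\begin{equation}\label{across1}
|\langle A_Lu,v\rangle|\leq C\,\|\sqrt{\kappa_t}\,u\|\,\|\sqrt{\kappa_t}\,v\|.
\end{equation}
Consequently, for all measurable $u,v$ with $|u|,|v|\leq1$,
\begin{equation}\label{across2}
|\langle A_L(u1_{g<0}),\,v1_{g>0}\rangle|\leq C\delta\deg g.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Psi=\int_0^{4d}s^2\,b\,W_{t+s}^{-5/2}\,ds$. Integrating (\ref{local}) gives $\int\Psi(A_Lu)^2d\mu\leq C\int\Psi u^2d\mu$. Where $g\leq t$ we have $W_{t+s}\geq W_t+s^2$, so
\[\Psi\leq\int_0^\infty b\,(W_t+s^2)^{-3/2}ds=\kappa_t.\]
At a point of $\{g\geq t\}\cap\mathcal G$, the interval $[g-t+\sqrt b,\,g-t+2\sqrt b]$ lies in $[0,4d]$. For $s$ in this interval, $s^2\geq W_t$ and $W_{t+s}\leq5b$. So there $\Psi\geq5^{-5/2}/\kappa_t$. The Cauchy--Schwarz inequality now gives (\ref{across1}).

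For (\ref{across2}), take $t=0$ and use the bound on $\int\kappa_0\,d\mu$. The part of $v$ outside $\mathcal G$ contributes at most $\mu(\mathcal G^c)^{1/2}\leq2\delta$.
\end{proof}

\begin{lemma}\label{negative}
Let $L$ be dominated, and suppose that $L(gq^2)\geq0$ for all $q\in\R[\x]$ of degree at most $d/6$. If $|u|\leq1$ and $u=0$ outside $\{g<0\}$, then $\langle A_Lu,u\rangle\leq C\delta\deg g$.
\end{lemma}

\begin{proof}
Consider the seminorm $[v]=\langle A_Lv,v\rangle^{1/2}=L((Tv)^2)^{1/2}\leq\|v\|$. Let $u'$ be the part of $u$ on $\mathcal G^c\cup\{g^2<b\}$. Then $[u']^2\leq2/d^2+2\int\kappa_0\,d\mu$. Write $u-u'=\sum_{l\in\mathbb Z}u_l$, where $u_l$ is the part on $\{2^l\leq-g<2^{l+1}\}$. The sum is finite, because $\eta\leq|g|\leq d$ where $u\neq u'$. The numbers $a_l=2^{-l}\|\sqrt b\,u_l\|$ satisfy
\[\sum_la_l^2\leq4\int_{\{g^2\geq b\}}\frac b{g^2}\,d\mu\leq8\int\kappa_0\,d\mu.\]

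First we bound $[u_l]$. Let $s=2^{l+1}$ and $\varphi=1+g/s$. For bounded $v$ and $q=Tv$, the hypothesis and (\ref{degrees}) give
\[L((\varphi q)^2)=L(q^2)+2s^{-1}L(gq^2)+s^{-2}L((gq)^2)\geq L(q^2).\]
Also $\varphi q=T(\varphi v)+s^{-1}(g\,Tv-T(gv))$, and both terms lie in $\R[\x]_d$. By domination and (\ref{gT}),
\[[v]\leq[\varphi v]+2s^{-1}\|\sqrt b\,v\|.\]
Apply this to $v=\varphi^ju_l$ for $j=0,1,\ldots$ and add. Since $0\leq\varphi\leq1/2$ where $u_l\neq0$, we obtain $[u_l]\leq2a_l$.

Next let $l'\geq l+2$ with $u_{l'}\neq0$, and put $t=-\frac34\,2^{l'}$, so that $|t|\leq d$. We have $g\leq t-2^{l'-2}$ where $u_{l'}\neq0$, and $g\geq t+2^{l'-2}$ where $u_l\neq0$. On both sets $\kappa_t\leq16\cdot4^{-l'}b$. So (\ref{across1}) gives
\[|\langle A_Lu_{l'},u_l\rangle|\leq C\,2^{-|l-l'|}a_la_{l'}.\]
For $|l-l'|\leq1$ the same inequality follows from $[u_l]\leq2a_l$. Summing, $[u-u']^2\leq C\sum_la_l^2$, and Proposition \ref{weights} completes the proof.
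\end{proof}

Neither (\ref{across2}) nor the statement of Lemma \ref{negative} changes when $g$ is multiplied by a positive number. So both hold without the normalization $\|g\|=1$.

\subsection{Proof of Theorem \ref{main}}
Let $(\y^1,\ldots,\y^p)$ be feasible for $\Q_d$. Every sum of a subfamily of the $L_{\y^i}$ is dominated. Let $L$ be the sum of all of them, and $L_l$ the sum over those $i$ for which $g_l$ is a constraint of $\om_i$. Write $A=A_L$ and $A_l=A_{L_l}$. By the localizing constraints and $k\leq d/3$, Lemma \ref{negative} applies to $L_l$ and $g_l$.

For $\sigma\in\{\pm1\}^m$, let $1_\sigma$ be the indicator of the cell $\{\x\in\mathrm{supp}\,\mu:\sigma_lg_l(\x)>0\ \forall l\}$. The cells partition the support of $\mu$ up to a null set, and each is contained in $\om$ or disjoint from it. For a uniformly random subset $S\subset\{1,\ldots,m\}$ put $g_S=\prod_{l\in S}g_l$ and $\chi_S=\mathrm{sign}(g_S)$. By orthogonality of the characters of $\{\pm1\}^m$, every bounded operator $A'$ on $L^2(\mu)$ satisfies
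\begin{equation}\label{diagonal}
\E_S\,\chi_SA'\chi_S=\sum_\sigma1_\sigma A'1_\sigma.
\end{equation}
Let $\overline A$ be this operator for $A'=A$. We have
\[A-\chi_SA\chi_S=2\,(1_{g_S>0}A1_{g_S<0}+1_{g_S<0}A1_{g_S>0}),\]
which vanishes for $S=\emptyset$. As $\deg g_S\leq k$, (\ref{across2}) gives
\begin{equation}\label{offdiag}
|\langle(A-\overline A)u,v\rangle|\leq Ck\delta\qquad\mbox{whenever }|u|,|v|\leq1.
\end{equation}

Now take $v=1_\om$ and $u=1-v$. Clearly $\langle\overline Au,v\rangle=0$. A nonempty cell $\sigma$ outside $\om$ violates a constraint of every $\om_i$. Since each $A_{L_{\y^i}}$ is positive semidefinite, such a cell satisfies $\langle A1_\sigma,1_\sigma\rangle\leq\sum_{l:\sigma_l=-1}\langle A_l1_\sigma,1_\sigma\rangle$. By (\ref{diagonal}) and Lemma \ref{negative},
\[\langle\overline Au,u\rangle\leq\sum_{l=1}^m\ \sum_{\sigma:\sigma_l=-1}\langle A_l1_\sigma,1_\sigma\rangle=\sum_{l=1}^m\E_S\langle A_l(\chi_S1_{g_l<0}),\chi_S1_{g_l<0}\rangle\leq Ck\delta.\]
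Together with (\ref{offdiag}) and $k\delta\leq C\Delta_d$, this yields
\begin{equation}\label{final}
\langle Au,u\rangle\leq C\Delta_d,\qquad L(1)=\langle A(u+v),u+v\rangle\leq\langle Av,v\rangle+C\Delta_d.
\end{equation}
Since $\langle Av,v\rangle\leq\|Tv\|^2\leq\|v\|^2=\mu(\om)$, part (i) follows.

For (ii) assume $L(1)\geq\mu(\om)$. By (\ref{final}), both $\|Tv\|^2-\langle Av,v\rangle$ and $\|v\|^2-\|Tv\|^2$ are at most $C\Delta_d$. As $0\preceq T\preceq I$, the latter is at least $\|v-Tv\|^2$. The functional $L'(f)=\int f\,d\mu-L(f)$ is dominated, and $Tu+Tv=1$. So for $f\in\R[\x]_d$,
\[L(f)-\int_\om f\,d\mu=L(f\,Tu)-L'(f\,Tv)+\langle f,Tv-v\rangle.\]
By the Cauchy--Schwarz inequality, the three terms are bounded by $\|f\|$ times $\langle Au,u\rangle^{1/2}$, $(\|Tv\|^2-\langle Av,v\rangle)^{1/2}$ and $\|v-Tv\|$, respectively. Each of these is at most $C\sqrt{\Delta_d}$. \qed

\section{Examples and discussion}

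In this section $\gamma$ is the standard Gaussian measure on $\R$.

\subsection{A union of thin slabs}
Quadrature rules are the classical source of lower bounds in truncated moment problems, and the order $k/\sqrt d$ is known to be unavoidable for bounded independence; see \cite{fooling} and the references therein. The next example shows that Stokes constraints do not remove this obstruction, and that it also occurs on the box.

\begin{theorem}\label{worst}
In both cases (G) and (L), for all $k\geq2$ and $d\geq1$, there are a dimension $n$ and a union $\om$ of slabs, with $\sum_l\deg g_l\leq k$, such that
\[\rho_d-\mu(\om)\,\geq\,\rho_d^{\rm Stokes}-\mu(\om)\,\geq\,c\,\min(1,k/\sqrt d).\]
In case (G) one may take $n=1$.
\end{theorem}

\begin{proof}
Consider the Gauss rule for $\gamma$ with $d+1$ nodes, which is exact in degree $2d+1$. By Chebyshev's inequality, the nodes in $[-2,2]$ carry weight at least $3/4$. The nodes are the zeros of a solution of $f''+(d+\frac32-\frac{t^2}4)f=0$. By Sturm comparison they are at least $\pi/\sqrt{d+3/2}$ apart, so at most $4\sqrt d$ of them lie in $[-2,2]$. Hence there are $p\leq k/2$ nodes $t_i$ whose weights $\lambda_i$ have sum $s\geq c\min(1,k/\sqrt d)$.

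Let $I_i=[t_i-a,t_i+a]$, $c_i=\lambda_i/(2\gamma(I_i))$ and $\psi=\sum_ic_i1_{I_i}$. As $a\to0$, the quadratic form $\int\psi q^2d\gamma$ on $\R[t]_d$ tends to $\frac12\sum_i\lambda_iq(t_i)^2\leq\frac12\int q^2d\gamma$. Nonnegative univariate polynomials are sums of squares. So we can fix $a>0$ such that $\sum_i\gamma(I_i)\leq s/8$ and
\begin{equation}\label{threequarters}
\int\psi\,Q\,d\gamma\leq\frac34\int Q\,d\gamma\quad\mbox{for all nonnegative }Q\in\R[t]_{2d}.
\end{equation}

In case (G) let $\om_i=\{t:a^2-(t-t_i)^2\geq0\}$, and let $\y^i$ be the moments of $c_i1_{\om_i}\mu$. They satisfy the Stokes constraints, because $\hat g$ vanishes on $\partial\om_i$. By (\ref{threequarters}) they are feasible. Their value is $s/2$, whereas $\mu(\om)\leq s/8$.

In case (L) let $\ell_j$ be the orthonormal Legendre polynomials, and put $S_j=n^{-1/2}\sum_{l=1}^n\ell_j(x_l)$ for $j=1,\ldots,2d$. As $n\to\infty$, the vector $S=(S_j)$ converges in law, and with all its moments, to a standard Gaussian vector $Z$. Let $\om_i=\{\x\in\B:a^2-(S_1-t_i)^2\geq0\}$, and again take the moments of $c_i1_{\om_i}\mu$. Their value tends to $s/2$, and $\limsup_n\mu(\om)\leq s/8$. It remains to show that, for large $n$, $\int\psi(S_1)q^2d\mu\leq\int q^2d\mu$ for all $q\in\R[\x]_d$.

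Suppose this fails for infinitely many $n$. Average $q^2$ over permutations of the variables. The result has the form $Q_n(S)\geq0$, with $Q_n\neq0$ of degree at most $2d$. Normalize the coefficient vector of $Q_n$ and pass to a limit $Q\neq0$ along a subsequence. Then $Q\geq0$ on $\R^{2d}$ and $\E[\psi(Z_1)Q(Z)]\geq\E\,Q(Z)>0$. This contradicts (\ref{threequarters}) for the polynomial $\E[Q(Z)\,|\,Z_1=t]$.
\end{proof}

\subsection{The Gaussian measure of a fixed set}
The sets in Theorem \ref{worst} vary with $d$. Without Stokes constraints, every fixed nontrivial set already shows the rate $d^{-1/2}$.

\begin{theorem}\label{every}
In case (G), if $0<\mu(\om)<1$, then $\liminf_{d\to\infty}\sqrt d\,(\rho_d-\mu(\om))>0$. Hence $\rho_d-\mu(\om)$ has exact order $d^{-1/2}$.
\end{theorem}

\begin{proof}
The dual of $\Q_d$ minimizes $\int q\,d\mu$ over sums of squares $q$ of degree at most $2d$ such that $q-1=\sigma_{i0}+\sum_j\sigma_{ij}g_{ij}$ for every $i$, with sums of squares $\sigma_{ij}$ of the appropriate degrees. It is strictly feasible: give the $\sigma_{ij}$ with $j\geq1$ identity Gram matrices, and take for $q$ a large multiple of $\sum_{|\alpha|\leq d}\x^{2\alpha}$. So there is no duality gap. Every feasible $q$ satisfies $q\geq1_\om$. Hence $\rho_d-\mu(\om)$ is at least the $L^1(\mu)$ distance from $1_\om$ to $\R[\x]_{2d}$.

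Since $1_\om$ is not almost everywhere constant, there is a coordinate direction for which the sections $E\subset\R$ of $\om$ satisfy $0<\gamma(E)<1$ on a set of lines of positive measure. By Fubini's theorem and Fatou's lemma, it suffices to show for each such $E$ that $\liminf_d\sqrt d\,\|q_d-1_E\|_{L^1(\gamma)}>0$, where $q_d\in\R[t]_{2d}$ is a best approximation of $1_E$ in $L^1(\gamma)$.

We have $\|q_d\|_{L^1}\leq2$. The hypercontractive inequality $\|q_d\|_{L^4}\leq3^d\|q_d\|_{L^2}$ (see \cite[\S3]{MOO}) and H\"older's inequality give $\|q_d\|_{L^2}\leq2\cdot9^d$. Expanding in Hermite polynomials, we get for $|s|\geq4\sqrt d$
\[\Big|\int q_d(t)e^{\mathrm ist}d\gamma(t)\Big|\leq2\cdot9^de^{-s^2/2}\Big(\sum_{l\leq2d}\frac{s^{2l}}{l!}\Big)^{1/2}\leq2\cdot18^de^{-s^2/4}\leq2e^{-d}.\]
The set $E$ is a finite union of intervals, so $1_E$ has different one-sided limits at some point $t_0$. Let $\psi(t)=\int\chi(s)\sin(st)\,ds$, where $\chi\geq0$ is smooth, nonzero and supported in $[4,5]$. This is an odd Schwartz function with $\int_0^\infty\psi=\int\chi(s)\,ds/s>0$. Put $\psi_d(t)=\psi(\sqrt d\,(t-t_0))$. By the last display, $\int\psi_dq_d\,d\gamma=O(e^{-d})$. By dominated convergence, $\sqrt d\int_E\psi_d\,d\gamma$ has a nonzero limit. As the $\psi_d$ are uniformly bounded, the claim follows.
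\end{proof}

\section*{Conclusion}

For the Gaussian measure and for the Lebesgue measure on a box, the worst error of step $d$ of the hierarchy of \cite{LE}, over all dimensions and all unions of total degree at most $k\geq2$, lies between $c\min(1,k/\sqrt d)$ and $Ck\log(2k)/\sqrt d$. This holds with and without Stokes constraints. The dimension governs the size of each relaxation, but the number of steps needed for a given additive accuracy is bounded independently of it.

We do not know whether the factor $\log(2k)$ is necessary; it enters only through (\ref{tau}). The constant $C$ produced by the proof is large, so the result does not predict the accuracy of the first few steps. It also leaves room for much faster convergence with Stokes constraints on a particular set, as observed numerically in \cite{LE}.

\begin{thebibliography}{99}
\bibitem{optimal}
Blomenhofer A.T., Gribling S., Henrion D., Korda M., Kumar P., Magron V., Slot L., Vargas L.F., Vera J. Optimal degree bounds for sum-of-squares representations, {\tt arXiv:2610.24638}, 2026.
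\bibitem{CW}
Carbery A., Wright J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, Math. Res. Lett. {\bf 8}, pp. 233--248, 2001.
\bibitem{CGT}
Cheeger J., Gromov M., Taylor M. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, J. Differential Geom. {\bf 17}, pp. 15--53, 1982.
\bibitem{dyer}
Dyer M.E., Frieze A.M. On the complexity of computing the volume of a polyhedron, SIAM J. Comput. {\bf 17}, pp. 967--974, 1988.
\bibitem{GKK}
Gribling S., Klep I., Kumar P. Convergence rates for Lasserre's upper-bound hierarchy on $\R^d$ with Gaussian measure, {\tt arXiv:2610.22030}, 2026.
\bibitem{HL}
Henrion D., Lasserre J.B. Volume of quasi-homogeneous sublevel sets: Two linear algebra deterministic algorithms with convergence rates, {\tt arXiv:2607.29269}, 2026.
\bibitem{sirev}
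Henrion D., Lasserre J.B., Savorgnan C. Approximate volume and integration for basic semialgebraic sets, SIAM Review {\bf 51}, pp. 722--743, 2009.
\bibitem{hormander}
H\"ormander L. {\em The Analysis of Linear Partial Differential Operators I, II}, Springer, Berlin, 1983.
\bibitem{kane-indep}
Kane D.M. $k$-independent Gaussians fool polynomial threshold functions, {\tt arXiv:1012.1614}, 2010.
\bibitem{kane-surface}
Kane D.M. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, Comput. Complexity {\bf 20}, pp. 389--412, 2011.
\bibitem{kane-GL}
Kane D.M. The correct exponent for the Gotsman--Linial conjecture, Comput. Complexity {\bf 23}, pp. 151--175, 2014.
\bibitem{korda}
Korda M., Henrion D. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets, {\tt arXiv:1612.04146}, 2016.
\bibitem{gaussian}
Lasserre J.B. Computing Gaussian and exponential measures of semi-algebraic sets, Adv. Appl. Math. {\bf 91}, pp. 137--163, 2017.
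\bibitem{LE}
Lasserre J.B., Emin Y. Lebesgue and Gaussian measure of unions of basic semi-algebraic sets, {\tt arXiv:1706.08253}, 2017.
\bibitem{MOO}
Mossel E., O'Donnell R., Oleszkiewicz K. Noise stability of functions with low influences: invariance and optimality, Ann. of Math. {\bf 171}, pp. 295--341, 2010.
\bibitem{fooling}
{\em Near-optimal independence for fooling Gaussian PTFs}, preprint, {\tt arXiv:2612.47788}.
\bibitem{schlosser}
Schlosser C., Tacchi M., Lazarev A. Convergence rates for the moment-SoS hierarchy, {\tt arXiv:2402.00436}, 2024.
\bibitem{tacchi}
Tacchi M., Lasserre J.B., Henrion D. Stokes, Gibbs and volume computation of semi-algebraic sets, {\tt arXiv:2009.12139}, 2020.
\end{thebibliography}
\end{document}
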